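\documentclass[10pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\W}{\mathcal{W}_1}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ts}{\tilde\sigma}

\begin{document}

\title{Stability in law, sharp well-posedness and particle-free approximation for scalar McKean-Vlasov SDEs with degenerate H\"older volatility}
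\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study one-dimensional McKean-Vlasov stochastic differential equations (MV-SDEs) with Lipschitz drift, coefficients of linear growth and square-integrable initial datum. The diffusion coefficient $\sigma$ may vanish and is H\"older continuous of order $\alpha\in[1/2,1]$ in the state. It depends on the law with a $1$-Wasserstein Lipschitz constant of order $\sigma^\theta$ where $\sigma$ is small, for some $\theta\in[0,1]$. We prove that all equations of this class are strongly well-posed if and only if $\alpha(1+\theta)\ge1$. One end of the critical curve is the Lipschitz theory; the other contains square-root diffusions on which the law acts multiplicatively. The proof rests on a stability estimate for time marginals that needs neither ellipticity nor regularity in time, and whose analogue for trajectories is false when $\alpha<1$. As an application, suppose that $\alpha(1+\theta)\ge1$, that the law enters through finitely many Lipschitz moments, that the initial datum is in $L^4$, and that the decoupled SDE is sampled exactly. Then a variant of the stochastic gradient method of Agarwal, Amato, Pagliarani and dos Reis, with the tangent process removed, approximates the true solution from any initial guess. With $m$ trajectories and at least $m$ basis functions its error is $O(m^{-1/2})$, up to a factor $m^{o(1)}$ in the interior of the critical curve.
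\end{abstract}

\section{Introduction}

This work concerns scalar McKean-Vlasov stochastic differential equations (MV-SDEs)
\begin{equation}\label{eq:MV}
\mathrm{d}X_t=b(t,X_t,\mu_t)\dd t+\sigma(t,X_t,\mu_t)\dd W_t,\qquad \mu_t=\mathrm{Law}(X_t),\qquad X_0=\xi,
\end{equation}
whose volatility $\sigma$ is at once degenerate, H\"older continuous and law-dependent. We freeze the flow of measures and estimate how the marginals of the resulting Markovian SDE respond to it. This yields a sharp condition for well-posedness, and the convergence of a numerical scheme that simulates one trajectory at a time.

MV-SDEs describe large populations in mean-field interaction \cite{Sz,CD} and are usually solved by simulating an interacting particle system. In \cite{AAPR}, Agarwal, Amato, Pagliarani and dos Reis consider coefficients that see the law through a curve $\bar\gamma(t)=\E[\varphi(X_t)]$ in $\R^K$. They compute this curve without particles, by stochastic gradient descent (SGD) on the residual of its fixed-point equation. Their analysis addresses convergence to a stationary point and requires twice differentiable coefficients. At the end of their Section 3 they single out H\"older coefficients, and square-root diffusions in particular, as an open direction: the tangent process then solves a singular SDE, and new stability estimates are needed.

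For such coefficients even uniqueness is an issue. For ordinary scalar SDEs, the theorem of Yamada and Watanabe \cite{YW} gives pathwise uniqueness when $\sigma$ is H\"older continuous of order $\alpha\ge1/2$. In \cite{BH,KMP,HW} this is extended to MV-SDEs in which the law enters the drift only. In \cite{CdR,CF} the volatility depends on the law, but is uniformly elliptic. Recently, Bergerhausen, Nikolaev and Pr\"omel \cite{BNP} showed that some restriction is necessary. For every $\alpha\in(1/2,1)$ they construct an equation without uniqueness whose volatility is $\alpha$-H\"older in the state and Lipschitz in the $1$-Wasserstein distance $\W$. The question is thus which kinds of law dependence a degenerate H\"older volatility can carry.

We answer it in terms of how fast the influence of the law fades where the noise degenerates. For $\theta\in[0,1]$, consider the condition
\begin{equation}\label{eq:theta}
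|\sigma(t,x,\mu)-\sigma(t,x,\nu)|\le L\,(S^\theta+S)\,\W(\mu,\nu),\qquad S:=\sigma(t,x,\mu)+\sigma(t,x,\nu),
\end{equation}
where $\sigma\ge0$ and $S^0=1$. The case $\theta=0$ contains the usual Lipschitz condition. The case $\theta=1$ is suggested by the separable structure of \cite{AAPR}: it holds for $\sigma=\sum_j\E[\varphi_j(X_t)]\sigma_j(t,x)$ if $\sigma_j\ge0$ and the $\varphi_j$ are Lipschitz and bounded below by a positive constant. Our results, for Lipschitz drift and coefficients of linear growth, are the following.
\begin{itemize}
\item \emph{Well-posedness} (Theorem \ref{th:wp}). Let $\alpha\in[1/2,1]$. All equations with $\alpha$-H\"older volatility satisfying \eqref{eq:theta}, and with $\xi\in L^2$, are strongly well-posed if and only if
\[
\alpha(1+\theta)\ge1 .
\]
For $\theta=1$, continuity of $\sigma$ in the state is enough for weak well-posedness, provided that the frozen equations are weakly well-posed.
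\item \emph{Stability in law} (Theorem \ref{th:stab}). In the same range, a perturbation of size $\delta$ of the type \eqref{eq:theta} moves the marginals of a Markovian SDE by $O(\delta)$ in $\W$. A factor $\log^{1/(2\alpha)}(1/\delta)$ appears if $\alpha(1+\theta)=1$ and $1/2<\alpha<1$.
\item \emph{Approximation} (Theorem \ref{th:conv}). In the same range, for dependence through finitely many Lipschitz moments, $\xi\in L^4$ and exact sampling of the frozen SDE, the scheme of \cite{AAPR} with its tangent term deleted converges globally to $\bar\gamma$. The rate is the Monte Carlo one, up to a subpolynomial factor where the logarithm above is present.
\end{itemize}

The stability estimate cannot be obtained by comparing trajectories driven by the same noise. For $\alpha=1/2$ these can be at distance $1/\log(1/\delta)$ while their laws are at distance $O(\delta)$ (Proposition \ref{prop:paths}). We work instead with the backward Kolmogorov equation. For $\theta=1$ we combine two energy inequalities, one of which is a one-dimensional form of Krylov's estimate \cite{Kr}. For $\theta<1$ we prove a pointwise bound on second derivatives for an equation that is parabolic only \emph{on average in time} along one characteristic of the drift. We then show that the diffusion spends little time at points where this average is too small. The pointwise bound uses Caffarelli's iteration \cite{Ca} and the reflection coupling of \cite{LR}; for uniformly parabolic equations, Schauder estimates without time regularity go back to Brandt \cite{Br}. The algorithm is a Robbins-Monro recursion \cite{RM}. Letting each trajectory see only the average of its predecessors is the idea of the sequential propagation of chaos of Du, Jiang and Li \cite{DJL}, and our contribution here is the convergence proof for these coefficients. Non-uniqueness for $\theta=0$ is due to \cite{BNP}.

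Some restriction on the dimension is unavoidable, since in dimension two or more $\mathrm{d}X=|X|^\alpha\dd W$ already has several solutions from the origin for each $\alpha<1$. As in the convergence theorem of \cite{AAPR}, we do not analyse the time discretization of the frozen SDE. We prove nothing about particle systems and report no numerical experiments. We also do not show that the logarithm on the critical curve is necessary.

Section \ref{sec:MV} contains the stability estimate and the well-posedness theorem. Section \ref{sec:alg} presents the algorithm and its convergence. Section \ref{sec:models} studies two models that show the limits of these results. The analytic estimates are in Appendix \ref{app:est} and the remaining proofs in Appendix \ref{app:proofs}. Table \ref{tab} lists the notation. The letters $C,c$ denote positive constants that may change from line to line.

\begin{table}[h]
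\centering
\begin{tabular}{|c|l|}
\hline
\textbf{Notation}&\textbf{Description}\\ \hline
$\mathcal P_1$, $m_1(\mu)$& Probability measures on $\R$ with $m_1(\mu):=\int|x|\,\mu(\mathrm{d}x)<\infty$\\
$\W$& $1$-Wasserstein distance; for random variables, the distance between their laws\\
$\mathcal S^2$& Continuous adapted processes with $\E\sup_{t\le T}|X_t|^2<\infty$\\
$\|\gamma\|_\lambda$& $\sup_{t\le T}e^{-\lambda t}|\gamma(t)|$\\
$\alpha,\theta$& Exponents in \eqref{eq:holder} and \eqref{eq:theta}\\
$\Lambda$& Logarithmic correction \eqref{eq:Lambda}\\ \hline
\end{tabular}
\caption{Main notation.}\label{tab}
\end{table}

\section{McKean-Vlasov SDEs with degenerate H\"older volatility}\label{sec:MV}

Fix $T>0$, $L\ge1$, $\alpha\in[1/2,1]$ and $\theta\in[0,1]$. The coefficients $b$ and $\sigma\ge0$ are Borel functions on $[0,T]\times\R\times\mathcal P_1$, and $\xi$ is independent of the scalar Brownian motion $W$. Solutions of \eqref{eq:MV} are sought in $\mathcal S^2$.

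\begin{assumption}\label{ass:law}
The variable $\xi$ is in $L^2$, the function $\sigma$ is continuous in $x$ and satisfies \eqref{eq:theta}, and for all arguments
\begin{gather*}
|b(t,x,\mu)|+\sigma(t,x,\mu)\le L\big(1+|x|+m_1(\mu)\big),\\
|b(t,x,\mu)-b(t,y,\mu)|\le L|x-y|,\qquad |b(t,x,\mu)-b(t,x,\nu)|\le L(1+|x|)\W(\mu,\nu).
\end{gather*}
\end{assumption}

\begin{assumption}\label{ass:holder}
For all arguments, $|\sigma(t,x,\mu)-\sigma(t,y,\mu)|\le L(|x-y|^\alpha+|x-y|)$.
\end{assumption}

\begin{theorem}\label{th:wp}
\begin{itemize}
\item[(a)] If $\alpha(1+\theta)\ge1$ and Assumptions \ref{ass:law} and \ref{ass:holder} hold, then \eqref{eq:MV} has a strong solution, which is pathwise unique and unique in law.
\item[(b)] If $\alpha(1+\theta)<1$, there is a bounded time-independent $\sigma$ satisfying both assumptions for which, with $b=0$ and $\xi=0$, equation \eqref{eq:MV} has two strong solutions with different laws.
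\item[(c)] Let Assumption \ref{ass:law} hold with $\theta=1$. Suppose that for each $\mu\in C([0,T],\mathcal P_1)$ the SDE with coefficients $b(t,x,\mu_t)$, $\sigma(t,x,\mu_t)$ has uniqueness in law from every starting time and point. Then \eqref{eq:MV} has a weak solution, which is unique in law.
\end{itemize}
\end{theorem}

Part (b) follows from Proposition \ref{prop:model}. The other two parts follow from an estimate for Markovian SDEs, which we state next.

\subsection{Stability of the marginals}

For Borel functions $b$ and $\sigma\ge0$ on $[0,T]\times\R$, consider
\begin{equation}\label{eq:SDE}
\mathrm{d}Z_t=b(t,Z_t)\dd t+\sigma(t,Z_t)\dd W_t
\end{equation}
and the conditions
\begin{gather}
|b(t,x)|+\sigma(t,x)\le L(1+|x|),\qquad |b(t,x)-b(t,y)|\le L|x-y|,\label{eq:growth}\\
|\sigma(t,x)-\sigma(t,y)|\le L\big(|x-y|^\alpha+|x-y|\big).\label{eq:holder}
\end{gather}

\begin{definition}
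The pair $(b,\sigma)$ is \emph{admissible} if \eqref{eq:growth} holds, $\sigma$ is continuous in $x$, and \eqref{eq:SDE} has uniqueness in law from every starting time and point. It is \emph{$\alpha$-regular} if \eqref{eq:growth} and \eqref{eq:holder} hold. Two pairs $(b,\sigma)$ and $(\tilde b,\ts)$ are \emph{$\delta$-close} at time $t$ if, at $(t,x)$ for every $x$,
\[
|b-\tilde b|\le\delta(1+|x|),\qquad |\sigma-\ts|\le\delta\big((\sigma+\ts)^\theta+\sigma+\ts\big).
\]
\end{definition}

By \cite{YW}, an $\alpha$-regular pair gives a strongly well-posed equation, so it is admissible. We call $(\alpha,\theta)$ \emph{interior critical} if $\alpha(1+\theta)=1$ and $1/2<\alpha<1$, and we set
\begin{equation}\label{eq:Lambda}
\Lambda(\delta):=\begin{cases}\big(\log(e+1/\delta)\big)^{1/(2\alpha)}&\text{if $(\alpha,\theta)$ is interior critical},\\ 1&\text{otherwise.}\end{cases}
\end{equation}
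In all cases $\Lambda\ge1$ is non-increasing, and $\Lambda(\delta)=o(\log(1/\delta))$ as $\delta\to0$.

\begin{theorem}[Stability in law]\label{th:stab}
Let $Z,\tilde Z$ solve \eqref{eq:SDE} for the pairs $(b,\sigma)$ and $(\tilde b,\ts)$, with initial data in $L^2$. Assume either that $\theta=1$ and both pairs are admissible, or that $\alpha(1+\theta)\ge1$ and both are $\alpha$-regular. If the pairs are $\delta$-close at all times of $[s,s+h]\subset[0,T]$, where $\delta>0$ and $h\le1$, then
\begin{equation}\label{eq:stab}
\W(Z_{s+h},\tilde Z_{s+h})\le e^{Lh}\,\W(Z_s,\tilde Z_s)+C\delta\big(\sqrt h+h\Lambda(\delta)\big).
\end{equation}
The constant $C$ depends only on $\alpha,\theta,L,T$ and the second moments of the initial data.
\end{theorem}

The proof is in Appendix \ref{app:stab}. We use the theorem in the following form.

\begin{corollary}\label{cor:weight}
Let the pairs be admissible or $\alpha$-regular as in Theorem \ref{th:stab}, and let $Z_0=\tilde Z_0\in L^2$. There is $C_*$, with the same dependence as $C$, with the following property. Let $D\ge\eps>0$ and $\lambda=C_*\Lambda(\eps)$. If the pairs are $LDe^{\lambda t}$-close at each time $t$, then
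\[
\W(Z_t,\tilde Z_t)\le\frac{D}{4L}e^{\lambda t},\qquad t\in[0,T].
\]
\end{corollary}

\begin{proof}
Take $C_*\ge2L$ and $h=1/\lambda$. Apply \eqref{eq:stab} on the intervals $[t-(j+1)h,t-jh]\cap[0,t]$ with $\delta=LDe^{\lambda t-j}$, which is at least $\eps$ when $jh\le t$. Since $e^{Ljh}\le e^{j/2}$, we get
\[
\W(Z_t,\tilde Z_t)\le CLDe^{\lambda t}\big(\lambda^{-1/2}+\lambda^{-1}\Lambda(\eps)\big)\sum_{j\ge0}e^{-j/2}.
\]
The bracket is at most $C_*^{-1/2}+C_*^{-1}$, so it suffices to take $C_*$ large.
\end{proof}

\subsection{The fixed-point equation}

\begin{proof}[Proof of Theorem \ref{th:wp}(a) and (c)]
For $\mu\in C([0,T],\mathcal P_1)$, let $Z^\mu$ solve the SDE with frozen coefficients $b(t,x,\mu_t)$, $\sigma(t,x,\mu_t)$ and initial datum $\xi$. Put $\Phi(\mu)_t=\mathrm{Law}(Z^\mu_t)$. Gronwall's lemma gives $\E|Z^\mu_t|^2\le C(1+\int_0^tm_1(\mu_s)^2\dd s)$. Hence, for all large $A$, the map $\Phi$ preserves
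\[
\mathcal X:=\{\mu\in C([0,T],\mathcal P_1):m_1(\mu_t)\le Ae^{At}\text{ for all }t\}.
\]
Let $d_\lambda(\mu,\nu)=\sup_te^{-\lambda t}\W(\mu_t,\nu_t)$. The space $(\mathcal X,d_0)$ is complete and bounded. For flows in $\mathcal X$, the frozen pairs satisfy the hypotheses of Corollary \ref{cor:weight} after enlarging $L$. Thus, for each $\eps>0$ and $\lambda=C_*\Lambda(\eps)$,
\[
d_\lambda(\Phi(\mu),\Phi(\nu))\le\tfrac14\max\{\eps,d_\lambda(\mu,\nu)\},\qquad\mu,\nu\in\mathcal X .
\]
We have $d_\lambda\le d_0\le e^{\lambda T}d_\lambda$, and $\eps e^{C_*T\Lambda(\eps)}\to0$ as $\eps\to0$. Therefore $\Phi$ is continuous for $d_0$, and
\[
\limsup_{k\to\infty}\ \mathrm{diam}_{d_0}\Phi^k(\mathcal X)\le\inf_{\eps>0}\eps e^{C_*T\Lambda(\eps)}=0 .
\]
The sets $\Phi^k(\mathcal X)$ are nested, so the Picard iterates converge to the only fixed point $\bar\mu$ of $\Phi$ in $\mathcal X$. The process $Z^{\bar\mu}$ solves \eqref{eq:MV}. Conversely, the flow of any solution is a fixed point that lies in $\mathcal X$ for $A$ large, so it equals $\bar\mu$. Every solution therefore solves the same frozen SDE. That SDE is strongly well-posed in case (a) and weakly well-posed in case (c).
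\end{proof}

\section{Stochastic approximation without tangent processes}\label{sec:alg}

We now consider equations in which the law enters through $K$ moments:
\begin{equation}\label{eq:MVK}
\mathrm{d}X_t=b(t,X_t,\bar\gamma(t))\dd t+\sigma(t,X_t,\bar\gamma(t))\dd W_t,\qquad\bar\gamma(t)=\E[\varphi(X_t)],\qquad X_0=\xi .
\end{equation}

\begin{assumption}\label{ass:alg}
We have $\alpha(1+\theta)\ge1$ and $\xi\in L^4$, and $\varphi:\R\to\R^K$ is $L$-Lipschitz. For each $g\in\R^K$, the pair $(b(\cdot,\cdot,g),\sigma(\cdot,\cdot,g))$ is $\alpha$-regular with constant $L$. The pairs corresponding to $g$ and $g'$ are $L|g-g'|$-close at all times.
\end{assumption}

Theorem \ref{th:wp}(a) then applies, so $\bar\gamma$ is well defined.

\begin{example}[Separable coefficients]
Take $b=\sum_jg_jb_j(t,x)$ and $\sigma=\sum_jg_j\sigma_j(t,x)$, as in \cite{AAPR}, where each pair $(b_j,\sigma_j)$ is $1/2$-regular. Let $\varphi$ be bounded and Lipschitz, with $\varphi_j\ge c>0$ whenever $\sigma_j\not\equiv0$. For $g,g'$ in the closed convex hull of $\varphi(\R)$,
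\[
|\sigma(t,x,g)-\sigma(t,x,g')|\le c^{-1}|g-g'|\,\sigma(t,x,g).
\]
Composing the coefficients with the projection of $g$ onto this hull does not change \eqref{eq:MVK}, and Assumption \ref{ass:alg} then holds with $\alpha=1/2$ and $\theta=1$. This covers $\sigma_j(x)=\sqrt{x^+}$, $\sigma_j(x)=\sqrt{(x(1-x))^+}$ and $\sigma_j(x)=|x|^\beta$ for $\beta\in[1/2,1]$, in any combination. The zeros of the $\sigma_j$ may also move measurably in time.
\end{example}

\subsection{Algorithm}

For a bounded Borel curve $\gamma$, let $Z^\gamma$ solve the SDE in \eqref{eq:MVK} with $\gamma$ in place of $\bar\gamma$. Set $\Psi(\gamma)(t)=\E[\varphi(Z^\gamma_t)]$, so that $\bar\gamma=\Psi(\bar\gamma)$. Fix $n\ge1$ and $t_k=kT/n$. For $a\in(\R^K)^n$, let $\Lc a$ be the step function equal to $a_k$ on $[t_k,t_{k+1})$, $0\le k<n$, the last interval being closed.

The stochastic gradient of \cite{AAPR} pairs a sample of the residual $\varphi(Z^{\Lc a})-\Lc a$ with an independent sample of its derivative in $a$. We delete the part of that derivative which contains the tangent process. In the basis above, with left-point quadrature, what remains is a multiple of the residual at the nodes. This leads to the following scheme.

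\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
\textbf{Algorithm 1.} Choose any ${\bf a}_0\in(\R^K)^n$. For $m=0,1,2,\dots$:
\begin{enumerate}
\item Using a new initial datum and a new Brownian motion, draw one trajectory $Z^{(m+1)}$ with the law of $Z^\gamma$ for $\gamma=\Lc{\bf a}_m$.
\item Set $\displaystyle{\bf a}_{m+1,k}={\bf a}_{m,k}-\frac1{m+1}\Big({\bf a}_{m,k}-\varphi\big(Z^{(m+1)}_{t_k}\big)\Big)$ for $0\le k<n$.
\end{enumerate}
\end{minipage}}
\end{center}

For Cox-Ingersoll-Ross dynamics whose parameters are functions of $\gamma$, the frozen parameters are constant between nodes. Step 1 can then be carried out exactly with noncentral chi-square variables.

\subsection{Convergence of Algorithm 1}

\begin{theorem}\label{th:conv}
Under Assumption \ref{ass:alg} there is $C$, independent of $m,n\ge1$ and of ${\bf a}_0$, such that
\[
\Big(\E\sup_{t\le T}|\Lc{\bf a}_m(t)-\bar\gamma(t)|^2\Big)^{1/2}\le C\eps\,e^{C\Lambda(\eps)},\qquad\eps:=\min(m,n)^{-1/2}.
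\]
Thus the error is $O(m^{-1/2}+n^{-1/2})$ unless $(\alpha,\theta)$ is interior critical, in which case it is at most $\eps^{1-o(1)}$.
\end{theorem}

\begin{proof}
Keep $n$ and $\eps$ fixed, and let $\lambda=C_*\Lambda(\eps)$. Write $\gamma_i=\Lc{\bf a}_i$, and let $\pi(t)$ be the left end of the grid interval containing $t$. Put $U_{i+1}(t)=\varphi(Z^{(i+1)}_t)-\Psi(\gamma_i)(t)$ and $N_j=U_1+\dots+U_j$. For $j\ge1$, the iterate ${\bf a}_j$ is the average of the first $j$ samples, so
\begin{equation}\label{eq:dec}
\gamma_j-\bar\gamma=\frac1j\sum_{i=0}^{j-1}\big(\Psi(\gamma_i)-\Psi(\bar\gamma)\big)\circ\pi+\frac1jN_j\circ\pi+(\bar\gamma\circ\pi-\bar\gamma).
\end{equation}
By \eqref{eq:growth}, $\E|Z_t^\gamma|^4\le C$ and $\E|Z^\gamma_t-Z^\gamma_s|^4\le C|t-s|^2$ uniformly in $\gamma$. Hence the last term of \eqref{eq:dec} is bounded by $Cn^{-1/2}$, and the term $i=0$ contributes at most $C/j$. The $U_i$ are martingale differences, so Burkholder's inequality gives
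\[
\E|N_j(0)|^4\le Cj^2,\qquad\E|N_j(t)-N_j(s)|^4\le Cj^2|t-s|^2.
\]
By Kolmogorov's criterion, $\E\sup_t|N_j(t)|^4\le Cj^2$.

Corollary \ref{cor:weight}, applied to each realization of $\gamma_i$, gives
\[
\|\Psi(\gamma_i)-\Psi(\bar\gamma)\|_\lambda\le\tfrac14\big(\eps+\|\gamma_i-\bar\gamma\|_\lambda\big).
\]
Composition with $\pi$ does not increase $\|\cdot\|_\lambda$, because $\pi(t)\le t$. Thus $e_j:=(\E\|\gamma_j-\bar\gamma\|_\lambda^2)^{1/2}$ satisfies
\[
e_j\le\frac1{4j}\sum_{i=1}^{j-1}e_i+C_1(j^{-1/2}+\eps).
\]
Since $\sum_{i=1}^{j-1}i^{-1/2}\le2\sqrt j$, induction gives $e_j\le2C_1(j^{-1/2}+\eps)$. Take $j=m$ and multiply by $e^{\lambda T}$.
\end{proof}

The order $m^{-1/2}$ cannot be improved for this scheme, since ${\bf a}_{m,0}$ is the mean of $m$ independent copies of $\varphi(\xi)$.

\section{Two test models}\label{sec:models}

\subsection{A family that crosses the threshold}

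For $p\ge1$ and $\varphi(x)=x^2/(1+x^2)$, consider
\begin{equation}\label{eq:model}
\mathrm{d}X_t=\Big((|X_t|^\alpha\wedge1)+\big(\E[\varphi(X_t)]\big)^p\Big)\dd W_t,\qquad X_0=0 .
\end{equation}
For $g,g'\ge0$ we have $|g^p-g'^p|\le p(g^p+g'^p)^{1-1/p}|g-g'|$. Hence Assumptions \ref{ass:law} and \ref{ass:holder} hold with $\theta=1-1/p$, and the condition $\alpha(1+\theta)\ge1$ reads $p(2-1/\alpha)\ge1$.

\begin{proposition}\label{prop:model}
If $p(2-1/\alpha)\ge1$, then $X\equiv0$ is the only solution of \eqref{eq:model}. Otherwise there is also a strong solution with $\E[\varphi(X_t)]>0$ for all $t\in(0,T]$.
\end{proposition}

The first assertion is a case of Theorem \ref{th:wp}(a). The second is proved in Appendix \ref{app:model}. It implies Theorem \ref{th:wp}(b): if $\alpha(1+\theta)<1$, then $\theta<1$ and we take $p=1/(1-\theta)$.

\subsection{Stable laws with unstable trajectories}

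The analysis in \cite{AAPR} starts from a Lipschitz estimate for trajectories. The next result, proved in Appendix \ref{app:paths}, shows that no such estimate holds uniformly over H\"older coefficients, even elliptic ones.

\begin{proposition}\label{prop:paths}
Let $\alpha\in[1/2,1)$. There are $L,c>0$ with the following property. For each $\delta\in(0,1/2]$ there is an $\alpha$-regular pair $(0,\sigma)$, with $1\le\sigma\le3$, such that the solutions of $\mathrm{d}Z=\sigma(t,Z)\dd W$ and $\mathrm{d}\tilde Z=(\sigma(t,\tilde Z)+\delta)\dd W$ started at $0$ satisfy
\[
\E|Z_T-\tilde Z_T|\ge\begin{cases}c\,\delta^{2-1/\alpha}&\text{if }\alpha>1/2,\\ c/\log(1/\delta)&\text{if }\alpha=1/2.\end{cases}
\]
\end{proposition}

For the same two equations, Theorem \ref{th:stab} with $\theta=1$ gives $\W(Z_T,\tilde Z_T)\le C\delta$.

\appendix

\section{Estimates for smooth coefficients}\label{app:est}

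In this appendix the time interval is $[0,h]$ with $h\le1$. All pairs satisfy \eqref{eq:growth} and are \emph{smooth}: the coefficients are in $C_b^\infty$ and the volatility has a positive lower bound. No constant depends on this lower bound or on the $C_b^\infty$ norms. Initial data have second moments bounded by a fixed constant.

\subsection{Two pathwise bounds}

The first lemma is a standard use of the method of \cite{YW}; compare \cite{GR}.

\begin{lemma}\label{lem:path}
Let $Z,Z'$ solve \eqref{eq:SDE} with the same Brownian motion, $Z$ for the pair $(b,\sigma)$.
\begin{itemize}
\item[(a)] If $Z'$ corresponds to $(\tilde b,\sigma)$, then $\E|Z_h-Z'_h|\le e^{Lh}\big(\E|Z_0-Z_0'|+\E\int_0^h|b-\tilde b|(t,Z'_t)\dd t\big)$.
\item[(b)] If \eqref{eq:holder} holds, $Z_0'=Z_0$, and $Z'$ corresponds to $(b,\sigma+s_0)$ for a constant $s_0\in(0,1]$, then $\E|Z_h-Z_h'|\le C\sqrt h\,s_0^{2-1/\alpha}$.
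\end{itemize}
\end{lemma}

\begin{proof}
In (a) the local time of $Z-Z'$ at zero vanishes, because $\sigma$ is Lipschitz. Tanaka's formula and Gronwall's lemma give the claim.

For (b), let $\psi(z)=(r^2+z^2)^{1/2}$. Then $|\psi'|\le1$ and $\psi''=r^2\psi^{-3}$, so that
\[
\psi''(z)\big(|z|^{2\alpha}+z^2+s_0^2\big)\le r^{2\alpha-1}+\psi(z)+s_0^2/r.
\]
It\^o's formula and Gronwall's lemma give $\E|Z_h-Z_h'|\le C(r+hr^{2\alpha-1}+hs_0^2/r)$. Take $r=\sqrt h\,s_0^{1/\alpha}$ and use $1/\alpha\ge2-1/\alpha$.
\end{proof}

For the rest of the appendix, fix two smooth pairs $(b,\sigma)$ and $(b,\ts)$ with the same drift, and a $1$-Lipschitz function $f\in C_b^\infty(\R)$. Let $Y$ solve \eqref{eq:SDE} for $(b,\ts)$, and let $u$ be the bounded smooth solution of
\begin{equation}\label{eq:PDE}
u_t+\tfrac12\sigma^2u_{xx}+bu_x=0\quad\text{on }[0,h]\times\R,\qquad u(h,\cdot)=f.
\end{equation}
Lemma \ref{lem:path}(a) shows that $|u_x|\le e^L$.

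\subsection{An energy estimate}

The next lemma does not use \eqref{eq:holder}.

\begin{lemma}\label{lem:energy}
We have $\E\int_0^h(\sigma\ts|u_{xx}|)(t,Y_t)\dd t\le C\sqrt h$.
\end{lemma}

\begin{proof}
Fix $y\in\R$ and $r\ge r_0:=(1+|y|)\sqrt h$, and write $B_r=(y-r,y+r)$. Let $0\le\chi\le1$ be smooth, equal to $1$ on $B_r$ and supported in $B_{2r}$, with $|\chi'|\le2/r$. By \eqref{eq:growth}, on $B_{2r}$ we have $h(\sigma^2+\ts^2)\le Cr^2$ and $h|b|\le Cr$.

The bounded function $v=u_x$ solves $v_t+\frac12(\sigma^2v_x)_x+(bv)_x=0$. Multiplying by $v\chi^2$ and integrating gives
\[
\frac12\iint\sigma^2v_x^2\chi^2=\frac12\Big[\int v^2\chi^2\dd x\Big]_{t=0}^{t=h}-\iint\sigma^2vv_x\chi\chi'+\iint v^2\big(\tfrac12b_x\chi^2-b\chi\chi'\big).
\]
Young's inequality absorbs the middle term, and we obtain $\int_0^h\int_{B_r}\sigma^2u_{xx}^2\le Cr$.

Now start $Y$ from an arbitrary time $t_0$ and an arbitrary point. Its distribution function $G(t,x)=\Pb(Y_t\le x)$ takes values in $[0,1]$, is smooth for $t>t_0$, and solves $G_t=\frac12(\ts^2G_x)_x-bG_x$. Multiplying by $G\chi^2$, the same computation gives $\int_{t_0}^h\int_{B_r}\ts^2G_x^2\le Cr$. Since $G_x$ is the density of $Y_t$, the Cauchy-Schwarz inequality yields
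\begin{equation}\label{eq:local}
\E\int_{t_0}^h(\sigma\ts|u_{xx}|)(t,Y_t)\mathbf 1_{B_r}(Y_t)\dd t\le Cr .
\end{equation}

Finally, let $Y_0=y$ and $r_j=2^jr_0$. Let $\zeta_j$ be the minimum of $h$ and the exit time from $B_{r_j}$, and put $\zeta_{-1}=0$. Since $\E\sup_{t\le h}|Y_t-y|^2\le Cr_0^2$, we have $\Pb(\zeta_{j-1}<h)\le C4^{-j}$. By the strong Markov property and \eqref{eq:local}, the interval $[\zeta_{j-1},\zeta_j]$ contributes at most $C4^{-j}r_j$. The sum over $j\ge0$ is at most $C(1+|y|)\sqrt h$. Integrate against the law of $Y_0$.
\end{proof}

\subsection{A second-derivative bound under averaged ellipticity}

\begin{lemma}\label{lem:schauder}
There are universal constants $R\ge8$, $\eps_0>0$ and $C$ such that the following holds on $Q=[0,1]\times[-R,R]$. Let $\sigma_0:[0,1]\to[0,1]$ be continuous, with
\[
V(t):=\int_0^t\sigma_0(s)^2\dd s\ge t/2\qquad\text{for all }t\in[0,1].
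\]
Let $\hat b,\hat\sigma$ be continuous on $Q$ and Lipschitz in $y$, with $|\hat\sigma(t,y)-\sigma_0(t)|\le\eps_0|y|^{1/2}$ and $|\hat b(t,y)|\le\eps_0|y|$. Put $\Kc=\partial_t+\frac12\hat\sigma^2\partial_{yy}+\hat b\partial_y$. If $w\in C^{1,2}(Q)$ and $\Kc w=0$, then $|w_{yy}(0,0)|\le C\sup_Q|w|$.
\end{lemma}

\begin{proof}
Write $Q_r=[0,r^2]\times[-rR,rR]$. By a \emph{polynomial} we mean a function $P(t,y)=c_0+c_1y+c_2(y^2-V(t))$.

\emph{Step 1: one scale.} We claim that there are universal $R\ge8$, $\rho\le1/4$, $\eps\in(0,1)$ and $C_0$ with the following property. If $\sigma_0$ is as in the statement and, on $Q$,
\begin{equation}\label{eq:small}
|\hat\sigma-\sigma_0|\le\eps,\qquad|\hat b|\le\eps,\qquad|w|\le1,\qquad|\Kc w|\le\eps,
\end{equation}
then some polynomial with $|c_i|\le C_0$ satisfies $|w-P|\le\rho^{5/2}$ on $Q_\rho$. In this step the constants $C$ do not depend on $R$, $\rho$ or $\eps$.

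Extend $\hat b,\hat\sigma$ beyond $y=\pm R$ by their boundary values. A diffusion $U$ with these coefficients, started from $(t,y)$ and driven by $\pm W$, has the form
\[
U_s=y\pm M_s+E_s,\qquad M_s=\int_t^s\sigma_0\dd W,\qquad\E\sup_{s\le1}|E_s|^2\le C\eps^2.
\]
Put $\omega=e^{-R^2/32}+\sqrt\eps$. Outside an event of probability at most $C\omega$, we have $\sup|E|\le\sqrt\eps$ and $\sup|M|\le R/4$. In that case $U$ stays in $(-R,R)$ if $|y|\le R/2$.

Let $g=w(1/4,\cdot)$ on $[-R,R]$ and $g=0$ elsewhere. We first show that
\begin{equation}\label{eq:almost}
|g(y)-g(y')|\le C(|y-y'|+\omega),\qquad -R/2\le y<y'\le R/2 .
\end{equation}
Start $U$ from $(1/4,y)$, driven by $W$, and $U'$ from $(1/4,y')$, driven by $-W$. Then $U-U'=y-y'+2M+E-E'$. Off the exceptional events, the two processes meet by time $1$ if $\sup M\ge z:=|y-y'|/2+\sqrt\eps$. The variance of $M_1$ is $V(1)-V(1/4)\ge1/4$, so the reflection principle gives $\Pb(\sup M<z)\le Cz$. Apply It\^o's formula to $w(s,U_s)-w(s,U'_s)$ up to the first of the meeting time, the two exit times and $1$. This proves \eqref{eq:almost}.

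Next let $t\le1/16$ and $|y|\le1$, and start $U$ from $(t,y)$. Off the exceptional event, both $U_{1/4}$ and $y+M_{1/4}$ lie in $[-R/2,R/2]$. It\^o's formula, stopped at the exit time or at $1/4$, together with \eqref{eq:almost} gives
\[
|w(t,y)-H(V(t),y)|\le C\omega,\qquad H(v,y):=\E\, g\big(y+\sqrt{V(1/4)-v}\,N\big),
\]
where $N$ is standard normal. For $0\le v\le1/16$ we have $V(1/4)-v\ge1/16$. There, the derivatives of $H$ up to order three are bounded by a universal constant, and $H_v=-\frac12H_{yy}$. Let $c_0,c_1,c_2$ be the values of $H,H_y,\frac12H_{yy}$ at $(0,0)$. If $\rho R\le1$, Taylor's formula gives
\[
|w-P|\le C\big((\rho R)^3+e^{-R^2/32}+\sqrt\eps\big)\qquad\text{on }Q_\rho .
\]
Take $\rho=R^{-7}$, so that $(\rho R)^3=R^{-1/2}\rho^{5/2}$. Choosing $R$ large and then $\eps$ small proves the claim.

\emph{Step 2: iteration.} Assume $\sup_Q|w|\le1$. We construct polynomials $P_k$, with $P_0=0$ and coefficients bounded by $C_0\sum_{j<k}\rho^{j/2}\le2C_0$, such that $|w-P_k|\le\rho^{5k/2}$ on $Q_{\rho^k}$.

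Given $P_k$, put $r=\rho^k$ and $w_k(t,y)=r^{-5/2}(w-P_k)(r^2t,ry)$. Let $\Kc_k$ be the operator with coefficients $\hat\sigma(r^2t,ry)$ and $r\hat b(r^2t,ry)$. The function $\sigma_0(r^2t)$ satisfies the same hypothesis as $\sigma_0$, with $r^{-2}V(r^2t)$ in place of $V$. If $c_0,c_1,c_2$ are the coefficients of $P_k$, then
\[
\Kc P_k=c_2(\hat\sigma^2-\sigma_0^2)+\hat b\,(c_1+2c_2y).
\]
For $\eps_0\le1$, this is at most $C(R)\eps_0r^{1/2}$ in absolute value on $Q_r$. Hence $|\Kc_kw_k|\le C(R)\eps_0$ on $Q$. For $\eps_0$ small, independently of $k$, the rescaled data satisfy \eqref{eq:small}. Step 1 gives a polynomial $P$ for these data, and $P_{k+1}(t,y)=P_k(t,y)+r^{5/2}P(t/r^2,y/r)$ has the required properties.

It follows that $|w(0,r)+w(0,-r)-2w(0,0)|\le4C_0r^2+4r^{5/2}$ for $r=\rho^k$. Divide by $r^2$ and let $k\to\infty$.
\end{proof}

We return to \eqref{eq:PDE} and assume from now on that $\sigma$ satisfies \eqref{eq:holder}. Given $t<h$ and $x\in\R$, let $x(\cdot)$ solve $x'(r)=b(t+r,x(r))$ with $x(0)=x$, and put $s(r)=\sigma(t+r,x(r))$. For $\eta\in(0,1]$, we say that $(t,x)$ is \emph{$\eta$-good} if
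\begin{equation}\label{eq:good}
\int_0^rs(q)^2\dd q\ge\eta r\qquad\text{for all }0\le r\le\tau:=\min\{\eta^{1/\alpha-1},h-t\}.
\end{equation}
An $\eta$-good point is $\eta'$-good for every $\eta'<\eta$.

\begin{lemma}\label{lem:point}
If $(t,x)$ is $\eta$-good, then $|u_{xx}(t,x)|\le C\eta^{-1/(2\alpha)}+C\big(\eta(h-t)\big)^{-1/2}$.
\end{lemma}

\begin{proof}
Let $\ell=c\sqrt{\eta\tau}$, with $c\in(0,1]$ to be chosen. Then $\ell\le1$ and $\ell^\alpha\le c^\alpha\sqrt\eta$. Introduce the clock
\[
v(r)=\ell^{-2}\int_0^r(s(q)^2+\eta)\dd q.
\]
Since $v(\tau)\ge1$, its inverse $r=r(v)$ maps $[0,1]$ into $[0,\tau]$. The function
\[
w(v,y)=\ell^{-1}\big(u(t+r,x(r)+\ell y)-u(t,x)\big)
\]
solves $w_v+\frac12\hat\sigma^2w_{yy}+\hat bw_y=0$ on $[0,1]\times\R$, where
\[
\hat\sigma=\frac{\sigma(t+r,x(r)+\ell y)}{\sqrt{s(r)^2+\eta}},\qquad
\hat b=\ell\,\frac{b(t+r,x(r)+\ell y)-b(t+r,x(r))}{s(r)^2+\eta}.
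\]
Put $\sigma_0(v)=\hat\sigma(v,0)\in[0,1]$. By \eqref{eq:good}, $\int_0^v\sigma_0^2=\ell^{-2}\int_0^rs^2\ge v/2$. Moreover,
\[
|\hat\sigma-\sigma_0|\le Lc^\alpha(|y|^\alpha+|y|),\qquad|\hat b|\le Lc^2|y| .
\]
As $\alpha\ge1/2$, Lemma \ref{lem:schauder} applies if $c$ is small in terms of $L$.

It remains to bound $w$ on $Q$. We have $|w_y|\le e^L$. If $U$ is the diffusion with coefficients $\hat b,\hat\sigma$ started at the origin, then $0=w(0,0)=\E w(v,U_v)$. Hence $|w(v,0)|\le e^L\E|U_v|\le C$, and so $\sup_Q|w|\le C$. We conclude that $\ell|u_{xx}(t,x)|=|w_{yy}(0,0)|\le C$, which is the claim.
\end{proof}

\subsection{Time spent at bad points}

\begin{lemma}\label{lem:bad}
Assume in addition that $\ts\le2\sigma$. For every $\eta\in(0,1]$ and every interval $I=[t_0,h]\subset[0,h]$,
\[
\E\int_I\sigma^2(t,Y_t)\,\mathbf 1_{\{(t,Y_t)\text{ is not $\eta$-good}\}}\dd t\le C\eta|I| .
\]
\end{lemma}

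\begin{proof}
Write $F(t)=\sigma^2(t,Y_t)$. Suppose that $(t,x)$ is not $\eta$-good, and choose $r\in(0,\tau]$ with $\int_0^rs^2<\eta r$. Condition on $Y_t=x$ and let $D_q=Y_{t+q}-x(q)$. By \eqref{eq:holder} and the inequality $|z|^{2\alpha}\le\eta+\eta^{1-1/\alpha}z^2$,
\begin{equation}\label{eq:F}
F(t+q)\le C\big(s(q)^2+\eta+\eta^{1-1/\alpha}D_q^2\big).
\end{equation}
Also, $\frac{\mathrm d}{\mathrm dq}\E D_q^2\le2L\,\E D_q^2+4\,\E F(t+q)$. Since $r\le\eta^{1/\alpha-1}\le1$, Gronwall's lemma gives $\E D_q^2\le C\eta r$ for $q\le r$. Inserting this in \eqref{eq:F}, we get $\E\int_t^{t+r}F\le C_1\eta r$. By Markov's inequality, with conditional probability at least $1/2$ the time $t$ belongs to the random set
\[
O=\Big\{t\in I:\ \int_t^{t'}F<3C_1\eta\,(t'-t)\ \text{ for some }t'\in(t,h]\Big\}.
\]
As $F(t)$ is a function of $Y_t$, the quantity to be estimated is at most $2\,\E\int_OF$.

Apply Riesz's rising sun lemma to the continuous function $t\mapsto3C_1\eta t-\int_0^tF$ on $I$. It shows that, apart from the point $t_0$, the set $O$ is a countable disjoint union of open intervals, on each of which the mean of $F$ is at most $3C_1\eta$. Hence $\int_OF\le3C_1\eta|I|$ for every path.
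\end{proof}

\section{Proofs}\label{app:proofs}

We use the following convergence result \cite[Theorem 11.1.4]{SV}. Let $(b,\sigma)$ be admissible, and let $(b_n,\sigma_n)$ satisfy a common linear growth bound. Suppose that, for every $R$,
\begin{equation}\label{eq:SV}
\int\sup_{|x|\le R}\big(|b_n-b|+|\sigma_n^2-\sigma^2|\big)(t,x)\dd t\to0 .
\end{equation}
Then solutions for $(b_n,\sigma_n)$ converge in law to the solution for $(b,\sigma)$ with the same starting point. By integration, the same holds for a fixed initial law. If that law has a second moment, the marginals converge in $\W$, since their second moments are uniformly bounded.

\subsection{Proof of Theorem \ref{th:stab}}\label{app:stab}

Shift time so that the interval is $[0,h]$. By \eqref{eq:growth}, the new initial data have second moments bounded by a constant.

\emph{Step 1: smoothing.} In all four coefficients, replace $x$ by its projection on $[-n,n]$ and extend by zero to times outside $[0,h]$. Convolve with a common smooth probability density on $\R^2$ supported in the ball of radius $1/n$. Then add $1/n$ to both volatilities. The resulting pairs are smooth. They keep the Lipschitz constant of the drift and, when it is assumed, condition \eqref{eq:holder}. The growth bound and the closeness of the drifts hold up to a universal factor. The closeness of the volatilities is preserved by Jensen's inequality, because $S\mapsto S^\theta+S$ is concave and increasing.

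Each original coefficient is a bounded measurable function of time with values in the separable space $C([-R-1,R+1])$, so \eqref{eq:SV} holds on $[0,h]$. It therefore suffices to prove \eqref{eq:stab} for smooth pairs.

\emph{Step 2: reductions.} By Lemma \ref{lem:path}(a), restarting $Z$ from the law of $\tilde Z_0$ moves its terminal law by at most $e^{Lh}\W(Z_0,\tilde Z_0)$. By the same lemma, replacing $\tilde b$ by $b$ moves the law of $\tilde Z_h$ by at most $C\delta h$. We may thus assume that $Z_0=\tilde Z_0$ and $b=\tilde b$.

If $\delta>1/8$, the bound $\E|Z_h-\tilde Z_h|\le C\sqrt h$ is enough. If $\alpha=1$ and \eqref{eq:holder} holds, then $|\sigma-\ts|\le C\delta(1+|x|)$, and the usual $L^2$ estimate for Lipschitz SDEs gives the bound $C\delta\sqrt h$. So let $\delta\le1/8$, and suppose that either $\theta=1$, or $\theta<1$ and $\alpha<1$. In the latter case, $\alpha(1+\theta)\ge1$ forces $\alpha>1/2$ and $\theta>0$.

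Write $S=\sigma+\ts$. If $\theta=1$, then $|\sigma-\ts|\le S/4$. If $\theta<1$, put $\kappa=2-1/\alpha\ge1-\theta$ and add $s_0=(8\delta)^{1/\kappa}\le1$ to both volatilities. By Lemma \ref{lem:path}(b), this moves the terminal laws by at most $C\delta\sqrt h$. The pairs remain $\delta$-close, and now $\delta S^{\theta-1}\le\delta s_0^{-\kappa}=1/8$. So again $|\sigma-\ts|\le S/4$. In both cases $\sigma/2\le\ts\le2\sigma$.

\emph{Step 3: duality.} Let $f$, $u$ and $Y=\tilde Z$ be as in Appendix \ref{app:est}. It\^o's formula gives
\[
\E f(Y_h)-\E f(Z_h)=\frac12\E\int_0^h\big((\ts^2-\sigma^2)u_{xx}\big)(t,Y_t)\dd t .
\]
The supremum of the left side over $f$ is $\W(Z_h,Y_h)$. We have
\[
|\ts^2-\sigma^2|\le\delta(S^{1+\theta}+S^2)\le C\delta\big(\sigma\ts+\sigma^{1+\theta}\mathbf 1_{\{\sigma\le1\}}\big).
\]
Lemma \ref{lem:energy} handles the first term, and also the second if $\theta=1$. It remains to show, for $\theta<1$, that
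\begin{equation}\label{eq:goal}
\E\int_0^h\big(\sigma^{1+\theta}\mathbf 1_{\{\sigma\le1\}}|u_{xx}|\big)(t,Y_t)\dd t\le C\big(\sqrt h+h\Lambda(\delta)\big).
\end{equation}

\emph{Step 4: summing over levels of the volatility.} Let $\mathbf M=\mathrm dt\otimes\Pb$ on $[0,h)\times\Omega$. For $k\ge0$, let
\[
A_k=\{2^{-k-1}<\sigma(t,Y_t)\le2^{-k}\}.
\]
Since $\sigma\ge s_0$, the number $N$ of nonempty sets $A_k$ is at most $C\log(e+1/\delta)$. Let $\eta_*$ be the supremum of those $\eta\in(0,1]$ for which $(t,Y_t)$ is $\eta$-good. It is positive, because $\sigma\ge s_0$. On $A_k$ put $\Gamma=4^{-k}/\eta_*$. By Lemma \ref{lem:point}, on $A_k$,
\begin{equation}\label{eq:two}
\sigma^{1+\theta}|u_{xx}|\le C\,2^{-k(1+\theta-1/\alpha)}\Gamma^{1/(2\alpha)}+C\,2^{-k\theta}\Gamma^{1/2}(h-t)^{-1/2}.
\end{equation}

For $I=[t_0,h]$, write $A_k^I=A_k\cap(I\times\Omega)$. Lemma \ref{lem:bad} with $\eta=4^{-k}/z$ gives
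\[
\mathbf M(A_k^I\cap\{\Gamma>z\})\le C|I|/z
\]
for $z\ge1$, and the bound is trivial for $z<1$. Hence, for $0<q<1$,
\begin{equation}\label{eq:kolm}
\int_{A_k^I}\Gamma^q\dd\mathbf M\le\int_0^\infty qz^{q-1}\min\Big\{\mathbf M(A_k^I),\frac{C|I|}z\Big\}\dd z\le C_q|I|^q\,\mathbf M(A^I_k)^{1-q}\le C_q|I| .
\end{equation}

For the second term of \eqref{eq:two}, split time into the sets $2^{-j-1}h<h-t\le2^{-j}h$. On each, use \eqref{eq:kolm} with $q=1/2$ and $I=[h-2^{-j}h,h]$. Since $\theta>0$, the total contribution is at most
\[
C\sum_{k,j\ge0}2^{-k\theta}(2^{-j}h)^{1/2}\le C\sqrt h.
\]
For the first term, use \eqref{eq:kolm} with $I=[0,h]$ and $q=1/(2\alpha)<1$. If $\alpha(1+\theta)>1$, the sum over $k$ is geometric and at most $Ch$. If $\alpha(1+\theta)=1$, H\"older's inequality and $\sum_k\mathbf M(A_k)\le h$ bound it by
\[
Ch^q\sum_k\mathbf M(A_k)^{1-q}\le ChN^q\le Ch\Lambda(\delta).
\]
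This proves \eqref{eq:goal} and the theorem.\qed

\subsection{Proof of Proposition \ref{prop:model}}\label{app:model}

Suppose that $p(2-1/\alpha)<1$. Choose $\beta\in(\alpha,1)$ such that $\kappa:=2-1/\beta>0$ satisfies $p\kappa<1$. For a continuous $\gamma:[0,T]\to[0,1]$, let $Z$ be the strong solution of
\[
\mathrm{d}Z_t=\big((|Z_t|^\alpha\wedge1)+\gamma(t)^p\big)\dd W_t,\qquad Z_0=0.
\]
Put $\Psi(\gamma)(t)=\E[\varphi(Z_t)]$ and $M_q(t)=\E|Z_t|^q$. For $q\ge1$, the function $M_q$ is non-decreasing. The volatility lies between $(|Z_t|^\beta\wedge1)+\gamma(t)^p$ and $2$. In particular, all moments of $Z$ are bounded uniformly in $\gamma$. For any $\zeta>1$, H\"older's inequality therefore gives
\begin{equation}\label{eq:interp}
\E f(Z_t)\ge c\,\big(\E F(Z_t)\big)^\zeta\qquad\text{if }0\le f\le1\text{ and }0\le F(x)\le Cf(x)(1+|x|)^k,
\end{equation}
with $c$ independent of $\gamma$ and $t$.

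\emph{The first moment.} Suppose that $\gamma^p\ge s>0$ on $[t/2,t]$. Define $\psi$ by $\psi(0)=\psi'(0)=0$ and $\psi''(x)=2((|x|^\beta\wedge1)+s)^{-2}$. It\^o's formula gives $\E\psi(Z_t)\ge t/2$. Since $\int_0^\infty(x^\beta+s)^{-2}\dd x=Cs^{-\kappa}$, we have $\psi(x)\le Cs^{-\kappa}(|x|+x^2)$. By \eqref{eq:interp} with $f=|x|\wedge1$,
\[
M_1(t)\ge c\,(ts^\kappa)^\zeta .
\]

\emph{Higher moments.} Let $q\ge1$ and $q'=q+2-2\beta>1$. The It\^o-Tanaka and occupation time formulas give
\[
M_{q'}(t)\ge c\int_{t/2}^t\E\big[|Z_r|^{q'-2}(|Z_r|^{2\beta}\wedge1)\mathbf 1_{\{Z_r\ne0\}}\big]\dd r\ge c\,t\,M_q(t/2)^\zeta .
\]
The last step uses \eqref{eq:interp} with $f=|x|^q(1+|x|)^{-q-2}$. Start from $q=1$ and apply this bound $j$ times, where $j$ is the least integer with $1+j(2-2\beta)\ge2$. One more use of \eqref{eq:interp}, with $f=\varphi$, gives
\begin{equation}\label{eq:lower}
\Psi(\gamma)(t)\ge c\,t^A\Big(\inf_{[2^{-j-1}t,\,t]}\gamma\Big)^{\omega},\qquad\omega=p\kappa\zeta^{j+2},
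\end{equation}
for some $A>0$. We fix $\zeta$ so close to $1$ that $\omega<1$.

\emph{A positive fixed point.} Let $B=A/(1-\omega)$ and
\[
\mathcal G=\{\gamma\in C([0,T]):\eps t^B\le\gamma(t)\le1\text{ for all }t\}.
\]
For $\gamma\in\mathcal G$, \eqref{eq:lower} gives $\Psi(\gamma)(t)\ge c'\eps^\omega t^B$. So, for $\eps$ small, the closed convex set $\mathcal G$ is nonempty and $\Psi(\mathcal G)\subset\mathcal G$. Since $\varphi''$ and the volatility are bounded, the curves $\Psi(\gamma)$ are uniformly Lipschitz. Hence $\Psi(\mathcal G)$ is relatively compact, and $\Psi$ is continuous by the convergence result \eqref{eq:SV}. Schauder's theorem gives a fixed point in $\mathcal G$, and the corresponding $Z$ is the required solution.\qed

\subsection{Proof of Proposition \ref{prop:paths}}\label{app:paths}

Let $f(y)=c_0\sum_{k\ge0}2^{-k\alpha}\cos(2^ky)$, with $c_0>0$ such that $|f|\le1$. This Weierstrass function is $\alpha$-H\"older. By orthogonality,
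\[
\Sigma(z):=\frac1{2\pi}\int_0^{2\pi}\big(f(y+z)-f(y)\big)^2\dd y=c_0^2\sum_{k\ge0}4^{-k\alpha}\big(1-\cos(2^kz)\big)\ge c|z|^{2\alpha},\qquad|z|\le1 .
\]
Take $\sigma(t,x)=2+f(x+nt)$ and let $\Delta=\tilde Z-Z$, which is a martingale. Let $0\le\chi\le1$ be continuous, equal to $1$ on $[-1/2,1/2]$ and supported in $[-1,1]$. Define $\psi$ by $\psi(0)=\psi'(0)=0$ and $\psi''=2\chi/(\delta^2+\Sigma)$. Then
\[
\psi(z)\le CI_\delta|z|,\qquad I_\delta:=\int_{-1}^1\frac{\mathrm dz}{\delta^2+|z|^{2\alpha}}\ge1 .
\]
By It\^o's formula, $\E\psi(\Delta_T)=\E\int_0^TF(Z_t,\tilde Z_t,nt)\dd t$, where
\[
F(x,\tilde x,y)=\tfrac12\psi''(\tilde x-x)\big(f(\tilde x+y)-f(x+y)+\delta\big)^2 .
\]
For fixed $\delta$, the function $F$ is bounded and uniformly continuous. It is $2\pi$-periodic in $y$, with mean $\chi(\tilde x-x)$. Split $[0,T]$ into periods of length $2\pi/n$ and freeze $Z,\tilde Z$ on each of them; their increments there are $O(n^{-1/2})$ in $L^2$. As $n\to\infty$, this gives
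\[
\E\psi(\Delta_T)=\E\int_0^T\chi(\Delta_t)\dd t+o(1)\ge T\big(1-2\E|\Delta_T|\big)+o(1).
\]
For $n$ large we conclude that $\E|\Delta_T|\ge c/I_\delta$. Finally, $I_\delta\le C\delta^{1/\alpha-2}$ if $\alpha>1/2$, and $I_\delta\le C\log(1/\delta)$ if $\alpha=1/2$.\qed

\end{document}
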